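# Is Anybody Listening? Counting the Outcomes of Majority Dynamics in Nearly Neutral Electorates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the majority dynamics of Botan, Rey and Terzopoulou, a group discusses $m$ alternatives pair by pair, and undecided agents adopt the majority view with its transitive consequences. We ask how many outcomes this process can produce from electorates that are close to a neutral distribution of partial orders. For almost every such distribution there are at most $m^{m/2}$, roughly the square root of the number of rankings, even if the chair picks each pair after hearing who won the earlier votes. For an order fixed in advance there are at most $(\log m)^{O(m)}$. So when agents are weakly biased towards an unknown true ranking, no order of discussion recovers it reliably, although the initial majorities of a large group do. For every neutral distribution with full support, the lexicographic order has exactly $2^{m-1}$ outcomes, and for $m\ge4$ another fixed order has only two.

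## 1 Introduction

A large group can know much more than any of its members. Individual errors cancel, and the small majorities that remain point to the right ranking. It is natural to hope that this knowledge survives when members fill the gaps in their opinions by following those majorities. An example gives cause for doubt.

**Example 1.** A society of 609 members must rank three venues $a$, $b$, $c$. For each of the six possible comparisons, 100 members hold that comparison and no other. The remaining nine have visited all venues and agree on $c\succ a\succ b$. This ranking is therefore the majority relation. △

Botan, Rey and Terzopoulou (2022) introduced *majority dynamics* (MD) for such groups. The chair brings up one pair at a time. Agents without an opinion on it side with the current majority and close their preferences under transitivity.

**Example 1 (continued).** Let $a$ and $b$ be discussed first. Then $a$ wins, and the 100 members who held $b\succ c$ infer $a\succ c$. If $a$ and $c$ come next, $a$ wins by 200 to 109. Whatever ranking the nine share, the second vote repeats the result of the first for $a$. They cannot place $a$ in the middle. △

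How many votes still depend on the informed members? Can a better order of discussion let them express every ranking? We consider electorates close to a *neutral* distribution, meaning one that treats all alternatives alike. For almost every neutral distribution, we show that:

1. A vote can go either way only if its two alternatives have identical sequences of past wins and losses.
2. A chair who observes only the winners of past votes can therefore reach at most $m^{m/2}$ outcomes, and a fixed order at most $(\log m)^{O(m)}$.
3. The jury theorem for rankings fails under every such order when the bias towards the truth is sufficiently weak. For large $m$ and sufficiently many agents, every fixed order typically gets $\Omega(m^2/\log^4m)$ pairs wrong.

We also solve two orders exactly, for every neutral distribution with full support.

The closest work is that of Botan et al. They construct profiles on which MD destroys or changes a Condorcet winner, and find little damage in simulations with at most 25 agents. Our bounds apply to all profiles near a given distribution and to all orders. They concern a different regime from the simulations: in our probabilistic statements, the number of agents tends to infinity while $m$ is fixed.

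Path dependence is well known in sequential majority voting (List, 2004; Nehring et al., 2014). Curello and Sinander (2020) study a chair who, like ours, sees only past winners. In these models consistency is imposed on the collective ranking, so a transitive majority relation is always recovered. Under MD it is imposed on individuals, and one vote changes the electorate for the next.

Our results also recall informational cascades (Bikhchandani et al., 1992) and the study of information aggregation under majority dynamics on networks (Mossel et al., 2014). There, influence passes between agents on one issue. Here it passes between issues.

Section 2 sets up the model. Section 3 identifies the votes that remain open, and Section 4 counts outcomes. Section 5 treats the jury theorem, Section 6 analyses two concrete orders, and Section 7 concludes.

## 2 The Model

We recall the process and define the quantity to be counted.

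### 2.1 Preliminaries

There is a set $A$ of $m\ge3$ alternatives and an odd number $n$ of agents. A *preference* $P$ is a strict partial order on $A$, a *ranking* is a complete preference, and a *profile* lists one preference per agent. We write $x\succ y$ if $xy\in P$, and $x\parallel y$ if $x$ and $y$ are incomparable. Let $s_{xy}(P)$ be $1$, $-1$ or $0$ according to whether $x\succ y$, $y\succ x$ or $x\parallel y$. Put ${\uparrow}x=\{u:u\succeq x\}$ and ${\downarrow}x=\{u:x\succeq u\}$. Logarithms have base 2.

A *culture* $\mu$ is a probability distribution over preferences. It is *neutral* if it is invariant under permutations of $A$. It has *full support* if every preference has positive probability. The uniform culture, which Botan et al. use in their experiments, has both properties.

A profile is *$\delta$-close* to $\mu$ if its empirical distribution is at $\ell_1$-distance less than $\delta$ from $\mu$. For every $\delta>0$, independent draws from $\mu$ give such a profile with probability tending to 1.

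### 2.2 Majority Dynamics

A vote on $\{a,b\}$ is won by the alternative that more agents currently prefer. A tie goes to the one named first. If $a$ wins, every agent applies the update
$$U_{ab}P=\begin{cases}P\cup({\uparrow}a\times{\downarrow}b)&\text{if }a\parallel b,\\ P&\text{otherwise.}\end{cases}$$

A *history* $h$ is a sequence of votes on distinct pairs, with their winners. We write $U_h$ for the composition of its updates. The *record* of $x$ in $h$ is the word over $\{+,-\}$ that lists its wins and losses chronologically.

An *order* $\sigma$ chooses the next pair as a function of the history, until all pairs have been discussed. It is *fixed* if its choices do not depend on who won. The *outcome* is the tournament formed by the results of all votes. As $n$ is odd, this is the majority relation of the final profile. A *Condorcet winner* of a profile is an alternative that has strictly more support than its opponent in each of its pairs.

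### 2.3 Reachable Outcomes

For a pair not discussed in $h$, define the *margin*
$$M^\mu_h(x,y)=\mathbb E_{P\sim\mu}\,[s_{xy}(U_hP)].$$

**Definition 1.** A vote on $\{x,y\}$ after $h$ is **open** if $M_h^\mu(x,y)=0$, and **forced** otherwise. A complete history that follows $\sigma$ is **admissible** if every forced vote is won by the alternative with positive margin. The set of outcomes of admissible histories is $\mathrm{Out}(\mu,\sigma)$.

**Proposition 1.** *For every culture $\mu$, every sufficiently small $\delta>0$ and every order $\sigma$, the outcomes of the profiles that are $\delta$-close to $\mu$ are exactly the members of $\mathrm{Out}(\mu,\sigma)$.*

*Proof.* There are finitely many histories. Take $\delta$ smaller than every nonzero $|M_h^\mu(x,y)|$. Replacing $\mu$ by the distribution of a $\delta$-close profile changes each margin by less than $\delta$, so the history of that profile is admissible.

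Conversely, let $h$ be admissible. Every tournament is the strict majority relation of some profile of rankings (McGarvey, 1953). Let $\nu$ be the distribution of such a profile for the outcome of $h$. Updates do not change rankings, so under $(1-\eta)\mu+\eta\nu$ with $\eta>0$, every winner in $h$ has a positive margin. Every profile close enough to this mixture therefore produces $h$. Now take $\eta$ small. ∎

Table 1 collects our results on this set.

| Neutral culture | Order | Number of outcomes | Result |
|---|---|---|---|
| almost every | any | at most $m^{m/2}$ | Prop. 4 |
| almost every | any fixed | at most $(700\lceil\log m\rceil^4)^m$ | Prop. 5 |
| full support | lexicographic | $2^{m-1}$ | Prop. 8 |
| full support, $m\ge4$ | cascade | $2$ | Prop. 9 |

*Table 1: The size of $\mathrm{Out}(\mu,\sigma)$, to be compared with the $m!$ rankings.*

## 3 Forcing Votes

Under a neutral culture of rankings nobody updates, and every vote is open. We show that typical cultures behave very differently.

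**Definition 2.** A neutral culture $\mu$ is **separating** if $M_h^\mu(x,y)\ne0$ for every history $h$ and every undiscussed pair $\{x,y\}$ whose members have different records in $h$.

We first construct one such culture. Fix $0<\lambda<1$. Under $\omega_\lambda$, an agent has one unfamiliar alternative $z$, chosen uniformly. She ranks the others by independent uniform scores in $[0,1]$. She places $z$ below those with score above $\lambda$, and does not compare it with the rest.

For a record $\varepsilon_1\dots\varepsilon_r$ of $x$, read as signs, let $g_x(q)=\sum_{t=1}^r\varepsilon_tq^{t-1}$.

**Proposition 2.** *For every history $h$ and undiscussed pair $\{x,y\}$,*
$$M_h^{\omega_\lambda}(x,y)=\frac1m\int_0^\lambda u\,\big(g_x(1-u)-g_y(1-u)\big)\,du.$$

*Proof.* Agents with $z\notin\{x,y\}$ already compare $x$ and $y$, and contribute zero by symmetry.

Suppose $z=x$. At any time the preference is described by an interval $(\alpha,\beta)$, initially $(0,\lambda)$. Here $x$ is above the alternatives with score at most $\alpha$, and below those with score at least $\beta$. A vote matters only if it involves $x$ and the opponent's score lies in the interval. That score then replaces $\alpha$ if $x$ wins, and $\beta$ if $x$ loses.

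Let $\ell_t$ be the length of the interval after the $t$-th vote of $x$. This vote changes $\alpha+\beta$ by $\varepsilon_t(\ell_{t-1}-\ell_t)$. The opponent is new, so its score is independent of the interval. Hence, *whichever side wins*, $\ell_t$ is distributed as the minimum of $\ell_{t-1}$ and an independent uniform variable on $[0,1]$. It follows that $\mathbb E\,\ell_t=\int_0^\lambda(1-u)^t\,du$.

The score of $y$ is independent of the final interval. Thus, given $z=x$,
$$\mathbb E\,s_{xy}=\mathbb E[\alpha-(1-\beta)]=\lambda-1+\sum_t\varepsilon_t\int_0^\lambda u(1-u)^{t-1}\,du .$$
The case $z=y$ gives the negative of the same expression for $y$. Each case has probability $1/m$. ∎

**Proposition 3.** *The culture $\omega_\lambda$ is separating for all but finitely many $\lambda$. Almost every neutral culture is separating, with respect to Lebesgue measure on the simplex of neutral cultures. If $\mu$ is neutral and $\omega$ is separating, then $(1-\eta)\mu+\eta\omega$ is separating for all but finitely many $\eta\in[0,1]$.*

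*Proof.* If the records differ, then $g_x\neq g_y$. The margin in Proposition 2 is then a polynomial in $\lambda$ with nonzero derivative, so it has finitely many roots. There are finitely many triples $(h,x,y)$, which gives the first claim.

For each triple with different records, the linear function $\mu\mapsto M_h^\mu(x,y)$ is nonzero at a separating culture $\omega$. It therefore vanishes only on a null subset of the simplex, and at no more than one point of any line through $\omega$. ∎

In particular, the results below on separating cultures apply to arbitrarily small perturbations of the uniform culture.

## 4 Counting Outcomes

An admissible history is determined by the results of its open votes. As in the lower bound for sorting, producing every ranking requires some history with at least $\log m!\sim m\log m$ open votes. At most about half that number are available.

Given a complete history, let $n_v$ be the number of alternatives whose final record begins with the word $v$. An open vote is *at $v$* if both participants have record $v$ just before it. Under a separating culture, every open vote is at some word.

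**Proposition 4.** *Let $\mu$ be separating and $\sigma$ any order. Every admissible history has at most $\frac m2\log m$ open votes, and $|\mathrm{Out}(\mu,\sigma)|\le m^{m/2}$. If $m$ is a power of two and $\omega_\lambda$ is separating, some order attains both bounds for $\mu=\omega_\lambda$.*

*Proof.* Each alternative takes part in at most one open vote at $v$. So there are at most $\min(n_{v+},n_{v-})$ such votes. Let $\varphi(t)=t\log t$, with $\varphi(0)=0$. By concavity, the binary entropy of $p$ is at least $2\min(p,1-p)$. Therefore
$$2\min(n_{v+},n_{v-})\le\varphi(n_v)-\varphi(n_{v+})-\varphi(n_{v-}).$$
Summed over all words of length less than $m-1$, the right side telescopes to at most $m\log m$. The tree of admissible histories branches only at open votes, so it has at most $m^{m/2}$ leaves.

For $m=2^r$, begin with $r$ rounds, each of which pairs all alternatives with opponents of the same record. After $j$ rounds every record is shared by $2^{r-j}$ alternatives. No two of these have met, because opponents receive different letters in the round in which they meet. So the rounds can be played, and by Proposition 2 all their $rm/2$ votes are open. ∎

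This optimal chair uses past results to find opponents with equal records. A fixed order cannot do so, and we next show that it reaches only $(m!)^{o(1)}$ outcomes. The constants are not optimised, and the bound improves on Proposition 4 only for very large $m$.

**Proposition 5.** *Let $\mu$ be separating, $\sigma$ fixed, and $k=\lceil\log m\rceil$. Then $|\mathrm{Out}(\mu,\sigma)|\le(700k^4)^m$.*

*Proof.* We describe an admissible history by five pieces of data. A decoder who knows $\mu$ and $\sigma$ will replay the history from them. At each step she can compute whether the vote is forced and, if so, who wins. She needs help only with open votes.

We use the heavy–light device of Sleator and Tarjan (1983). At each word $v$, call the letter $\varepsilon$ with smaller $n_{v\varepsilon}$ *light*, breaking ties arbitrarily, and call the other letter *heavy*. In an open vote at $v$, the participant that gets the light letter is the *sender*, and the other is the *receiver*.

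Call $v$ a *fork* if there is an open vote at $v$ and $n_{v+},n_{v-}\ge k$. Open votes at forks are *major*, and the other open votes are *minor*. A *turn* is a fork together with a letter. The *route* of $x$ lists, by increasing length, the turns $(v,\varepsilon)$ such that $v\varepsilon$ is a prefix of its final record. A light letter at least halves $n_v$, so a route has at most $k$ light turns.

*(1) Minor votes.* Each time $x$ is the sender in a minor vote, it moves to a word $w$ with $1\le n_w<k$. Successive such values at least halve, so this happens at most $\log(2k)$ times for each $x$. We write down the results of all minor votes chronologically, padded to length $\lfloor m\log(2k)\rfloor$. There are at most $(2k)^m$ possibilities.

*(2) Forks.* The words with $n_v\ge k$ form a tree with at most $m/k$ leaves. Hence there are at most $m/k-1$ forks, and fewer than $m$ turns. For each fork we write down the position in $\sigma$ of its first open vote, its light letter, and the last turn preceding it, if any. Turns are named by reference to this same list. Padded with blanks, the list has at most $(m^3)^{m/k}\le8^m$ possibilities.

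Since $\sigma$ is fixed, the position reveals the length of the fork. Also, any turn on a route now determines all earlier turns on that route.

*(3) Seeds.* Start with $S(x)=\{x\}$ for every $x$, and go through the major votes *backwards in time*. At a vote with sender $x$ and receiver $y$, replace $S(y)$ by $S(y)\cup S(x)$.

At every moment of this pass, the final record of each member of $S(x)$ extends the record that $x$ has at that moment. Indeed, moving backwards only shortens records, and the two participants have equal records just before an open vote. Just after it, their records differ in the last letter. Hence **every union is disjoint**.

For each $y$ whose set reaches size at least $k^2$, consider $S(y)$ when it first does so. A sample of $\lceil m/k\rceil$ independent uniform alternatives misses this set with probability at most $e^{-k}<1/m$. So some list $Z$ of $\lceil m/k\rceil\le 2m/k$ alternatives meets all these sets. We write down each member of $Z$ with the last turn of its route, if any. There are at most $(m^2)^{2m/k}\le16^m$ possibilities. The decoder now knows the routes of all members of $Z$.

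*(4) Pointers.* For each $y\notin Z$, consider the step of the backward pass, if any, at which $S(y)$ first meets $Z$. Let $x$ be the sender in that vote, and let the vote give the $j$-th light turn of $x$. We write down the *pointer* $(x,j)$. The pointers form a set of at most $m$ elements of $A\times\{1,\dots,k\}$, so there are at most $\sum_{i\le m}\binom{mk}{i}\le(ek)^m$ possibilities.

Suppose the decoder knows the route of $x$ as far as its $j$-th light turn, taken at fork $v$. She can then identify $y$ as the $(|v|+1)$-th opponent of $x$ in the fixed order $\sigma$. Since $y$ takes the heavy turn at $v$, she learns the route of $y$ up to that turn.

Repeating this deduction uses every pointer, by induction along the backward pass. When the pointer was created, $S(x)$ already met $Z$. So either $x\in Z$, or $x$ was the receiver at a chronologically later vote that has a pointer.

All these deductions are made before the replay. Call a major vote *covered* if they reveal the turn taken in it by one of its participants. If $|S(y)|\ge k^2$ just after the backward pass processes a vote with receiver $y$, then $S(y)$ meets $Z$. So $y\in Z$, or $y$ is the receiver at a vote with a pointer that is no earlier than this one. In both cases the vote is covered.

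*(5) Counters.* Start with $c(x)=1$ for every $x$ and repeat the backward pass. At each *uncovered* major vote, add the sender's counter to the receiver's. Disjointness of the unions gives $c(x)\le|S(x)|$ throughout. After an uncovered vote the receiver's set has fewer than $k^2$ elements, so no counter exceeds $k^2$. We write down the final counters, with at most $k^{2m}$ possibilities.

*Replay.* At an open vote the decoder sees the common record of the participants. By (2), she learns the word of each fork at its first open vote, so she can tell major from minor votes. She reads the result of a minor vote from (1). She recognises a covered vote, and knows its result, from (3) and (4).

At an uncovered major vote she performs one step of Euclid's algorithm. The participant with the larger counter must be the receiver, and subtracting the smaller counter from the larger undoes the addition. The receiver gets the heavy letter, which she knows from (2).

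The data thus determine the history. The number of possibilities is at most $(2k\cdot8\cdot16\cdot ek\cdot k^2)^m\le(700k^4)^m$. ∎

## 5 Tracking the Truth

We now suppose that there is a correct ranking $R$, as in Condorcet's approach to voting (Young, 1988). In the manner of Mallows (1957), we tilt a neutral culture $\mu$ towards $R$. For $\theta>0$, agents are drawn independently from
$$\mu_{R,\theta}(P)\propto\mu(P)\,e^{\theta a_R(P)},\qquad a_R(P)=\sum_{xy\in R}s_{xy}(P).$$

**Proposition 6.** *Let $\mu$ be separating and $R$ uniformly random. There is $\theta_0>0$ such that the following hold for every $0<\theta<\theta_0$ and every order $\sigma$ chosen independently of $R$, as $n\to\infty$.*

*(a) The initial majority relation equals $R$ with probability $1-o(1)$.*

*(b) The outcome equals $R$ with probability at most $m^{m/2}/m!+o(1)$.*

*(c) Let $m\ge3600$. Put $K=\sqrt m$ in general, and $K=\min\{\sqrt m,\,700\lceil\log m\rceil^4\}$ if $\sigma$ is fixed. With probability at least $1-2^{-m}-o(1)$, the outcome disagrees with $R$ on more than $m^2/(40K)$ pairs.*

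*Proof.* Let $xy\in R$, let $P$ contain $xy$, and let $P'$ be $P$ with $x$ and $y$ swapped. Transitivity gives $s_{xz}(P)\ge s_{yz}(P)$ for every other $z$. Hence
$$a_R(P)-a_R(P')=2+2\sum_z\big(s_{xz}(P)-s_{yz}(P)\big)\ge2,$$
where $z$ ranges over the alternatives between $x$ and $y$ in $R$. Neutrality gives $\mu(P)=\mu(P')$. This probability is positive for some such $P$, since the culture concentrated on the empty preference is not separating. So $x\succ y$ is strictly more likely than $y\succ x$, and (a) follows from the law of large numbers.

Take $\delta$ from Proposition 1. Choose $\theta_0$ so that $\mu_{R,\theta}$ is within $\delta/2$ of $\mu$ for all $R$ and all $\theta<\theta_0$. With probability $1-o(1)$ the outcome then lies in $\mathrm{Out}(\mu,\sigma)$, a set that does not depend on $R$. Proposition 4 gives (b).

For (c), this set has at most $K^m$ members, and $K\le m/60$. Let $d=\lfloor m^2/(40K)\rfloor$. Any two rankings that disagree with a given tournament on at most $d$ pairs differ by at most $2d$ inversions. Counting inversion tables, there are at most $\binom{2d+m}{m}$ such rankings. The fraction of rankings within $d$ pairs of some member of $\mathrm{Out}(\mu,\sigma)$ is thus at most
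$$\frac{K^m}{m!}\binom{2d+m}{m}\le\Big(\frac{e^2K(2d+m)}{m^2}\Big)^m\le\Big(\frac{e^2}{15}\Big)^m<2^{-m}.\qquad∎$$

The threshold $\theta_0$ depends on $\mu$, and hence on $m$, but not on $n$. Adding agents does not repair the loss.

## 6 Two Concrete Orders

In this section $\mu$ is *any* neutral culture with full support, such as the uniform one, and $A=\{1,\dots,m\}$. Compositions are read from right to left. We often use symmetry: if a map $F$ on preferences commutes with swapping $x$ and $y$, then $\mathbb E\,s_{xy}(FP)=0$.

**Proposition 7.** *Let $x,y,c$ be distinct.*

*(a) Updates with a common winner commute, as do updates with a common loser.*

*(b) Neither $U_{xc}$ nor $U_{cy}$ ever decreases $s_{xy}$.*

*(c) If $\mu$ has full support and $\{x,y\}$ is undiscussed, extending a history by a win of $x$ over $c$, or of $c$ over $y$, strictly increases the margin of $x$ over $y$.*

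*Proof.* The update $U_{xc}$ adds ${\uparrow}x\times{\downarrow}c$ unless $c\in{\uparrow}x$. It changes neither ${\uparrow}x$ nor any set ${\downarrow}c'$ with $c'\notin{\uparrow}x$. This gives (a) and (b) for winners.

For (c), take the preference whose only comparison among $x,y,c$ is $c\succ y$, with all other alternatives in a chain above these three. No earlier vote changes it, and $U_{xc}$ adds $xy$. The statements for losers follow by reversing all preferences. ∎

The *lexicographic order* is $12,13,\dots,1m,23,\dots,(m-1)m$. Its $i$-th *row* consists of the pairs $ij$ with $j>i$.

**Proposition 8.** *For every neutral culture with full support, the lexicographic order has exactly $2^{m-1}$ outcomes: the rankings in which each $i$ is above all of $i+1,\dots,m$ or below all of them. If agents are drawn independently from the culture, a final Condorcet winner exists with probability $1-o(1)$. Given that an initial Condorcet winner exists, it is the final one with probability at most $4/m+o(1)$.*

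*Proof.* Suppose that each $j<i$ has won or lost its entire row. By Proposition 7(a), the updates so far commute with permutations of $\{i,\dots,m\}$. So all margins in row $i$ are zero, and its first vote is open. By Proposition 7(b,c), the rest of the row is forced to repeat that result for $i$. Induction gives the set of outcomes, and Proposition 1 gives the claim on existence.

Let $C_w$ be the event that $w$ is the initial Condorcet winner. Let $E_j$ be the event that $j+1$ strictly beats $j$ once we apply to the initial profile the updates in which $1,\dots,j-1$ lose their rows. Outside an event of probability $o(1)$, $w$ is the final winner only if $E_1,\dots,E_{w-1}$ all hold.

For $j\le w-2$, swapping $j$ and $j+1$ preserves $C_w$ and every $E_i$ with $i\le j-2$, and maps $E_j$ into its complement. Using this for all odd $j\le w-2$, we get
$$\Pr[C_w\cap E_1\cap\dots\cap E_{w-1}]\le2^{-\lfloor(w-1)/2\rfloor}\Pr[C_w].$$
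The factors on the right sum to less than 4, and the events $C_w$ are disjoint and equally likely.

Finally, $\Pr[C_w]$ has a positive limit by the central limit theorem. Indeed, the vector $(s_{xy})_{x<y}$ has mean zero, and its covariance is nonsingular because its support contains all unit vectors. ∎

The existence of a final winner matches what Botan et al. report for a fixed order. Proposition 8 shows that this need not indicate that the original winner has survived.

The first vote is always open, so every order has at least two outcomes. This minimum is attained by moving one pair of each row ahead of the previous row. The *cascade order* begins with $1m$. Then, for $x=1,\dots,m-2$, it discusses the pair $(x+1)m$, followed by the row $x(m-1),x(m-2),\dots,x(x+1)$.

**Proposition 9.** *For $m\ge4$ and every neutral culture with full support, only the first vote of the cascade order is open. The two outcomes are $1\succ2\succ\dots\succ m$ and its reverse.*

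*Proof.* Reversing all preferences exchanges $U_{ab}$ with $U_{ba}$ and preserves our assumptions on $\mu$. So we may assume that 1 wins the first vote. We show inductively that each later vote is forced in favour of the smaller alternative.

When row $x$ starts, every agent already compares $x$ with $1,\dots,x-1$ and $m$. If $x$ wins the whole row, the effect is therefore
$$T_xP=P\cup\big({\uparrow}x\times(A\setminus{\uparrow}x)\big).$$
Put $H_0=U_{1m}$ and $H_x=T_xU_{x+1,m}H_{x-1}$. The map $H_x$ commutes with permutations of $\{x+2,\dots,m-1\}$.

*Step 1: after $H_{x-1}$, the alternative $y=x+1$ has a positive margin over $m$.* Compare the run $H_{x-1}$ with the run $T_{x-1}\cdots T_1$, which omits the updates $U_{cm}$. The second run has margin zero by symmetry. We claim that, for every $P$, the first ends with at least as large a value of $s_{ym}$.

We may assume that $y\parallel m$ in $P$ and that no update $U_{cm}$ creates $y\succ m$. We show that the runs then agree on $\{y,m\}$. As long as $y\parallel m$, we maintain a set $E\ni y,m$, common to both runs, such that in each run:

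- the order on $E$ is that of $P$;
- every other member of $E$ is below $y$ or below $m$;
- every alternative outside $E$ is below all members of $E$ or below none.

Initially $E={\downarrow}y\cup{\downarrow}m$. Consider a step $U_{cm}$ or $T_c$, noting that $c\notin\{y,m\}$.

Suppose $c\notin E$. If $c$ is below no member of $E$, the step puts nothing new below a member of $E$. If $c$ is below all of $E$, then $U_{cm}$ does nothing. In that case $T_c$ adds no pair within ${\uparrow}c\supseteq E$, and places everything outside ${\uparrow}c$ below all of $E$. So the conditions persist.

Suppose $c\in E$. Then $U_{cm}$ does nothing, since otherwise $y\succ c$ and $c\parallel m$, and it would create $y\succ m$. If $c$ is below exactly one of $y$ and $m$, then $T_c$ puts that one above the other in both runs. If $c$ is below both, the conditions hold after $T_c$ for the set $\{e\in E:e\succ c\}$. This proves the claim.

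The inequality is strict when the only comparison among $x,y,m$ is $y\succ x$ and all other alternatives form a chain above them. Full support completes Step 1.

*Step 2: after $U_{x+1,m}H_{x-1}$, the alternative $x$ wins its row.* First let $x=1$. The updates $U_{1m}$ and $U_{2m}$ commute. By symmetry and Proposition 7(c), the margin of 1 is zero over 2 and positive over $3,\dots,m-1$. Since $m\ge4$, it wins one of the latter votes before meeting 2. Proposition 7(b,c) then forces the whole row.

Now let $x\ge2$ and $x<y<m$. By Proposition 7(b), it suffices to show that $x$ has a positive margin over $y$ at the start of the row. Put $p=x-1$ and $Q=H_{x-2}P$, and compare
$$F=U_{x+1,m}T_pU_{xm}Q\qquad\text{with}\qquad G=U_{xm}U_{x+1,m}T_pQ .$$
Here $F$ is the actual preference. We have $\mathbb E\,s_{xy}(G)\ge0$. For $y=x+1$ this follows from symmetry and Proposition 7(a), and otherwise from symmetry and Proposition 7(b).

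We claim that $s_{xy}(F)\ge s_{xy}(G)$ for every $P$. Let $V$ be the set ${\uparrow}p$ in $Q$. There are three cases.

- If $Q$ compares $x$ and $m$, then $F=G$.
- Suppose $x\parallel m$, and $m\notin V$ or $x\in V$. Then $U_{xm}$ leaves ${\uparrow}p$ unchanged. So the partial order $T_pU_{xm}Q$ is the transitive closure of $T_pQ\cup\{xm\}$, and equals $U_{xm}T_pQ$. By Proposition 7(a), $F=G$.
- Suppose $x\parallel m$, $m\in V$ and $x\notin V$. If $y\succ x$ in $T_pQ$, then $s_{xy}(G)=-1$. Otherwise $y\notin V\cup{\uparrow}x$, with ${\uparrow}x$ taken in $Q$. This union is the set ${\uparrow}p$ in $U_{xm}Q$, and it contains $x$. So $s_{xy}(F)=1$.

For strictness, let the only comparison among $p,x,y,m$ be $m\succ p$, with all other alternatives in a chain above them. Then $Q=P$, and we get $x\succ y$ in $F$ but $x\parallel y$ in $G$. Full support completes the proof. ∎

## 7 Conclusion

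We have measured how much of a nearly neutral electorate's opinion can pass through majority dynamics. For almost every neutral culture, the inferences drawn from earlier votes decide all but $O(m\log m)$ of the $\binom m2$ votes. A fixed order transmits only $O(m\log\log m)$ bits, whereas a ranking takes about $m\log m$. These limits concern electorates close to neutrality, and do not apply when the initial majorities are overwhelming.

Three questions remain. First, we do not know whether the uniform culture is itself separating. Propositions 8 and 9 cover it, while Propositions 4–6 are shown only for arbitrarily small perturbations of it. Second, our tight example for Proposition 4 lacks full support. Could $2^{m-1}$ be the true maximum for almost every neutral culture? Third, our general bounds concern whole rankings. Can some fixed order reliably preserve just the best alternative?
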